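# How Many Parameters Does Hierarchical Clustering Need?

Claude

*Autonomous unpublished manuscript*

**Summary.** The multiparameter clustering method of Carlsson and Mémoli applies single linkage to the sublevel sets of a filter, with the aim of controlling the chaining effect. We determine how many Lipschitz filters are needed to control chaining at all scales at once. If a data set with $n$ points has Nagata dimension $q$, then $q+1$ filters bring the ratio between cluster diameter and linkage scale down to a power of $\log n$. With $q$ filters this ratio can be a power of $n$. For example, the right number for planar and minor-free metrics is three. The result is a quantitative Lipschitz form of Hurewicz's theorem on light maps. We prove a characterization theorem, two sharpness results, and a converse to the stability theorem.

**Key words:** Multiparameter clustering, chaining effect, Nagata dimension, Lipschitz light maps.

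## 1 Introduction

Single linkage (SL from now on) is singled out among hierarchical clustering methods by natural axioms, and it is stable under perturbations of the data [2]. Its familiar defect is the *chaining effect*: points that are far apart are merged at a small scale because a sequence of short steps joins them. On $n$ points, a cluster formed at scale $r$ can have diameter $(n-1)r$.

A remedy going back to Wishart [18] is to cluster only those points at which some function, usually a density estimate, passes a threshold. Carlsson and Mémoli [3] made the threshold a second parameter and allowed the function, or *filter*, to be arbitrary. They characterized the resulting method and proved its stability. For filters derived from a density there is now a developed theory of consistency and stability, see [4, 17].

These results do not say how much chaining is left. The construction of [3] makes sense with any number of filters, so one can ask how many it takes before the clusters formed at scale $r$ have diameter comparable to $r$, simultaneously for all $r$. When this happens, the output of the method determines the metric of the data up to the same factor.

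The question has a topological ancestor. By a theorem of Hurewicz, a compact metric space has dimension at most $q$ exactly when it admits a continuous map to $\mathbb R^q$ with totally disconnected fibers, see [9, 6]. Cheeger and Kleiner [5] introduced a metric counterpart of such maps, called *Lipschitz light* maps. The corresponding metric version of covering dimension is *Nagata dimension* [13]. However, the literal analogue of Hurewicz's theorem is false: the Heisenberg group has finite Nagata dimension and no Lipschitz light map to any $\mathbb R^q$ [6].

The closest positive result is due to David [7]. If $(X,d)$ has Nagata dimension $q$, then each snowflake $(X,d^\alpha)$, $0<\alpha<1$, has a Lipschitz light map to $\mathbb R^q$. For a finite data set with its original metric this bounds chaining by $O_\alpha(\Phi^{1-\alpha})$, where $\Phi$ is the ratio of the largest to the smallest distance. In another direction, the Ramsey tree covers of Bartal, Fandina and Neiman [1] split any $n$ point space into $k$ nearly ultrametric sets. The distances to these sets are $k$ filters with chaining $O(n^{1/k}\log^{1-1/k}n)$. Such covers need distortion $\Omega(n^{1/k})$ even for series-parallel graphs [1]. A variant of Nagata dimension with logarithmic losses in the covers is studied in [19].

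In this paper we replace these power losses by a logarithmic one, with no extra filters and no doubling assumption. Write $\mathrm{ch}_k(X)$ for the least chaining achievable with $k$ filters, and $\gamma_k(X)$ for the constant with which $X$ has Nagata dimension at most $k-1$. Our *characterization theorem* (Theorem 1) states that

$$\frac{\gamma_k(X)}{4k}\leqslant \mathrm{ch}_k(X)\leqslant C_k\,\gamma_k(X)^{k+2}(\log n)^{2k+1}.$$

At small scales, the filters can be obtained by slightly perturbing prescribed Lipschitz functions (Theorem 2). A power of $\log n$ is necessary even for planar graphs, and the exponent $k+2$ cannot be lowered below $k$ (Theorem 3). We do not determine the best exponent of $\log n$. Finally, Proposition 1 turns these bounds into a converse to the stability theorem of [3].

## 2 Notation and Terminology

Unless stated otherwise, $(X,d)$ is a finite metric space with $n\geqslant2$ points. Balls $B(x,r)$ are closed, $\mathbb R^k$ carries the sup norm and the coordinatewise order, and $\mathbf 1=(1,\dots,1)$. Logarithms are in base 2. By $C_k$ and $c_k$ we denote positive constants depending only on $k$.

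An *$r$-chain* is a finite sequence whose consecutive points are at distance at most $r$. The *$r$-components* of $A\subset X$ are the classes of points joined by $r$-chains inside $A$, that is, the SL clusters of $A$ at scale $r$.

Let $\gamma_k(X)$ be the least $\gamma\geqslant1$ such that, for every $s>0$, $X$ is a union of $k$ sets whose $s$-components have diameter at most $\gamma s$. The covers for different values of $s$ need not be related. This constant does not increase on passing to subsets. An arbitrary metric space $Z$ has Nagata dimension at most $k-1$ if and only if $\gamma_k(Z)<\infty$ [13, Proposition 2.5].

We use the *Hex theorem* [10]: if $A_1,\dots,A_k$ cover $\{1,\dots,m\}^k$, then some $A_c$ contains a 1-chain joining the two faces normal to the $c$-th axis. By passing to a fine grid, if relatively open sets $A_1,\dots,A_k$ cover a box in $\mathbb R^k$, then some $A_c$ contains a path joining those two faces.

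## 3 Chaining with Several Filters: a Characterization Theorem

Let $f:X\to\mathbb R^k$. Following [3], write $x\sim_{(\varepsilon,\sigma)}x'$ if $x$ and $x'$ lie in the same $\varepsilon$-component of $\{f\leqslant\sigma\}$. The output of the method is the *persistent structure*

$$Q_X(x,x')=\{(\varepsilon,\sigma)\in\mathbb R^+\times\mathbb R^k \mid x\sim_{(\varepsilon,\sigma)}x'\}.$$

The point $x$ appears at the parameter value $(0,f(x))$. Let $[x]_r$ be its cluster once every parameter has advanced by $r$, that is, its class under $\sim_{(r,f(x)+r\mathbf 1)}$. If $f$ is 1-Lipschitz, then $B(x,r)\subset[x]_r$. Chaining is the failure of the opposite inclusion.

**Definition 1 (Chaining Ratio).** *The chaining ratio of $f$ is the least $D\geqslant1$ such that $\operatorname{diam}[x]_r\leqslant Dr$ for all $x\in X$ and $r>0$. We denote by $\mathrm{ch}_k(X)$ its infimum over all 1-Lipschitz $f:X\to\mathbb R^k$.*

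*Example 1.* For constant $f$ the method is SL, and the chaining ratio is $\gamma_1(X)$. One filter cannot improve this worst-case quantity: if $x$ maximizes $f$ on an $r$-component of $X$, then $[x]_r$ is that whole component. Thus $\mathrm{ch}_1=\gamma_1$.

*Remark 1.* The Lipschitz condition is what guarantees that nearby points are merged early. Without it, two steep filters $g$ and $-g$ could keep all points apart.

We have the following characterization theorem.

**Theorem 1.** *For every $k\geqslant2$ and every metric space $X$ with $n\geqslant 2$ points,*

$$\frac{\gamma_k(X)}{4k}\leqslant \mathrm{ch}_k(X)\leqslant C_k\,\gamma_k(X)^{k+2}(\log n)^{2k+1}.$$

*In particular, on any family of finite metric spaces, $\mathrm{ch}_k$ is polylogarithmic in $n$ if and only if $\gamma_k$ is.*

**Corollary 1.**

1. *Let $q\geqslant1$, and let $Z$ have Nagata dimension at most $q$, or Assouad dimension less than $q+1$. Then its $n$ point subsets satisfy $\mathrm{ch}_{q+1}=O_Z(\log^{2q+3}n)$.*
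2. *Fix a graph $\Gamma$. The $n$ point subsets of weighted graphs without a $\Gamma$ minor satisfy $\mathrm{ch}_3=O_\Gamma(\log^7n)$. For weighted graphs of bounded treewidth, $\mathrm{ch}_2=O(\log^5n)$.*
3. *In each of these statements, with one filter fewer the chaining can be a power of $n$.*

*Proof.* Nagata dimension is at most Assouad dimension [14]. The constant $\gamma_3$ is uniformly bounded on weighted graphs without a $\Gamma$ minor, and $\gamma_2$ is uniformly bounded on weighted graphs of bounded treewidth [15, 8]. This gives 1 and 2. The Hex theorem gives $\gamma_q(\{1,\dots,m\}^q)\geqslant m-1$, so this grid has $\mathrm{ch}_q\geqslant c_qn^{1/q}$. For $q=1$ it is a path, and for $q=2$ its metric is within a factor 2 of a planar graph metric. ∎

Following [5], call a 1-Lipschitz map $F:X\to\mathbb R^q$ *$D$-light*, where $D\geqslant1$, if for all $y$ and $r>0$ the $r$-components of $F^{-1}(B(y,r))$ have diameter at most $Dr$.

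**Lemma 1.** *Let $k=q+1\geqslant2$.*

1. *If some 1-Lipschitz $f:X\to\mathbb R^k$ has chaining ratio $D$, then $X$ has a $4D$-light map to $\mathbb R^q$.*
2. *If $X$ has a $D$-light map to $\mathbb R^q$, then $\mathrm{ch}_k(X)\leqslant2qD$ and $\gamma_k(X)\leqslant kD$.*

*Proof.* (1) Put $F_i=(f_i-f_k)/2$ for $i\leqslant q$. Let $A$ be an $r$-component of $F^{-1}(B(y,r))$, and let $x$ maximize $f_k$ on $A$. Then $f\leqslant f(x)+4r\mathbf 1$ on $A$, so $A\subset[x]_{4r}$.

(2) Let $F$ be $D$-light and put $f=(F_1,\dots,F_q,-\frac1q\sum_iF_i)$. The inequality $f(z)\leqslant f(x)+r\mathbf 1$ implies $\|F(z)-F(x)\|\leqslant2qr$, which gives the first bound.

For the second, fix $s$. For $c=1,\dots,k$, let $U_c$ consist of the points at which every $F_i$ is at distance at least $s$ from $2s(c+k\mathbb Z)$. Each of the $q$ coordinates excludes at most one $c$, so these sets cover $X$. An $s$-component of $U_c$ is mapped into a ball of radius $ks$, and hence has diameter at most $Dks$. ∎

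The main work is in the next theorem. It says that any $q$ Lipschitz functions, after a small perturbation, cut the dimension down by $q$ at all values and all small scales.

**Theorem 2.** *Let $1\leqslant q<k$. There is a number $1\leqslant D\leqslant C_k\,\gamma_k(X)^{q+3}(\log n)^{2q+3}$ with the following property. For every $\frac12$-Lipschitz $g:X\to\mathbb R^q$ and every $\delta>0$ there is a 1-Lipschitz $F:X\to\mathbb R^q$ such that*

1. *$\|F(x)-g(x)\|\leqslant\delta$ for all $x$;*
2. *for all $y\in\mathbb R^q$ and $0<r\leqslant\delta/D$, the set $F^{-1}(B(y,r))$ is a union of $k-q$ sets whose $r$-components have diameter at most $Dr$.*

*Proof of Theorem 1.* The lower bound follows from Lemma 1. For the upper bound, apply Theorem 2 with $q=k-1$, $g=0$ and $\delta=D\operatorname{diam}X$. The resulting map is $D$-light, since scales $r>\operatorname{diam}X$ impose no condition. Now use Lemma 1 again. ∎

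*Remark 2.* A coordinate of $g$ may carry density information. For instance, it may be half the distance to the $j$-th nearest data point. Theorem 2 retains this information up to $\delta$.

## 4 Construction of the Filters

We modify the map one scale at a time. To disconnect the fiber over a *single* value, take a cover by $q+1$ sets with small components and make the $i$-th coordinate avoid that value on the $i$-th set. The fiber is then confined to the last set. This is a metric form of a classical argument of dimension theory [9].

The difficulty is to treat all values while barely increasing the Lipschitz constant. We do so by disconnecting different fibers at different places: each class of values is assigned its own thin shell, which every long chain has to cross.

Fix $1\leqslant q<k$, an integer $\gamma\geqslant\gamma_k(X)$, an integer $M\geqslant4$, and $\beta>0$. Put

$$s=4kM\beta,\qquad w=6k\beta,\qquad A=12k\gamma s,\qquad \ell=4kMA,$$

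$$L=\ell/\beta=192k^3\gamma M^2,\qquad H=3\ell L^q.$$

**Lemma 2.** *Let $F:X\to\mathbb R^q$ and $h_1,\dots,h_k:X\to\mathbb R$ be 1-Lipschitz, and let $\Omega=\bigcup_c\{0<h_c<H\}$. There exist $F':X\to\mathbb R^q$ and a set $V\subset X$, which is a union of $k-q-1$ sets with $s$-components of diameter at most $\gamma s$, such that:*

*(a) $F'=F$ outside $\Omega$, and $\|F'-F\|\leqslant100k^3\gamma M\beta$ everywhere.*

*(b) $|F_i'(x)-F_i'(x')|\leqslant|F_i(x)-F_i(x')|+3d(x,x')/M$ for all $i,x,x'$.*

*(c) For all $y\in\mathbb R^q$ and all $c$, no $s$-chain in $\{\|F'-y\|\leqslant\beta/2\}\setminus V$ joins $\{h_c\leqslant0\}$ to $\{h_c\geqslant H\}$.*

*Proof.* Cover $X$ by $U_1,\dots,U_k$ with $s$-components of diameter at most $\gamma s$. Let $V=U_{q+2}\cup\dots\cup U_k$.

**(1) The shells.** List the points of $\{0,\beta,\dots,\ell-\beta\}^q$ as $y^1,\dots,y^{L^q}$. Let $\varphi_m:\mathbb R\to[0,1]$ vanish outside $[3(m-1)\ell,3m\ell]$, equal 1 on the middle third of this interval, and be affine on the other two thirds. Put $\chi_{c,m}=\varphi_m\circ h_c$, and call $S_{c,m}=\{\chi_{c,m}=1\}$ a *shell*. The functions $\chi_{c,m}$ vanish outside $\Omega$, and

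$$\sum_{c,m}\chi_{c,m}\leqslant k,\qquad \sum_{c,m}|\chi_{c,m}(x)-\chi_{c,m}(x')|\leqslant\frac{k\,d(x,x')}{\ell}.$$

Two different shells with the same $c$ are at distance at least $2\ell$.

**(2) Slowing down a coordinate.** Fix $i\leqslant q$. Let $\theta$ be the continuous $\ell$-periodic function with $\theta(u)=Au/w$ on $[-w,w]$ that is affine on $[w,\ell-w]$. Then $|\theta|\leqslant A$, and its slope is everywhere at least $-4A/\ell=-1/(kM)$. For $x\in X$ define

$$G_x(u)=u+\sum_{c,m}\chi_{c,m}(x)\,\theta(u-y^m_i).$$

This is an increasing homeomorphism of $\mathbb R$ with slope at least $1-1/M$. Moreover,

$$|G_x(u)-u|\leqslant kA,\qquad |G_x(u)-G_{x'}(u)|\leqslant \frac{d(x,x')}{4M}.$$

Let $u(x)=G_x^{-1}(F_i(x))$. Then $|u-F_i|\leqslant kA$, we have $u=F_i$ outside $\Omega$, and

$$|G_x(u(x))-G_x(u(x'))|\leqslant|F_i(x)-F_i(x')|+\frac{d(x,x')}{4M}.\tag{1}$$

Since $F_i$ is 1-Lipschitz, (1) and the bound on the slope give

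$$|u(x)-u(x')|\leqslant|F_i(x)-F_i(x')|+\frac{2d(x,x')}{M}.\tag{2}$$

Suppose now that $x\in S_{c,m}$ and that $u(x)$ is within $w-\beta$ of $y_i^m+\ell\mathbb Z$. On $[u(x)-\beta,u(x)+\beta]$ the slope of $G_x$ is then at least $A/w=2\gamma s/\beta$. The right side of (1) is less than $2\gamma s$ when $d(x,x')\leqslant\gamma s$. Hence, for such $x$,

$$d(x,x')\leqslant\gamma s\quad\Longrightarrow\quad|u(x)-u(x')|\leqslant\beta.\tag{3}$$

**(3) Avoiding the assigned values.** Let $C$ be an $s$-component of $U_i$. Say that the shell $S_{c,m}$ *forbids* $j\in\{0,\dots,k\}$ if $u(x)+4j\beta$ is within $\beta$ of $y^m_i+\ell\mathbb Z$ for some $x\in C\cap S_{c,m}$.

Such a point $x$ satisfies the hypothesis of (3), because $(4k+1)\beta\leqslant w-\beta$. So if one shell forbids both $j$ and $j'$, then $4(j-j')\beta$ is within $3\beta$ of $\ell\mathbb Z$. As $4k\beta\leqslant\ell/2$, this forces $j=j'$. Also, $C$ meets at most one shell for each $c$, since $\operatorname{diam}C<2\ell$. Thus at most $k$ values are forbidden, and we may choose a value $j(C)$ that is not.

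Define

$$\psi(x)=\max_C\big(4j(C)\beta-d(x,C)/M\big)_+,\qquad F_i'=u+\min\Big(\psi,\;4k\beta\max_{c,m}\chi_{c,m}\Big),$$

with $\psi=0$ if $U_i$ is empty. The added term is $1/M$-Lipschitz, takes values in $[0,4k\beta]$, and vanishes outside $\Omega$. Together with (2) this proves (b). It also proves (a), since $kA+4k\beta\leqslant100k^3\gamma M\beta$.

Different components are at distance at least $s=4kM\beta$, so $\psi=4j(C)\beta$ on $C$. By the choice of $j(C)$,

$$\operatorname{dist}\big(F_i'(x),\,y_i^m+\ell\mathbb Z\big)>\beta\qquad\text{for all }x\in U_i\cap S_{c,m}.\tag{4}$$

**(4) Chains cannot cross.** Suppose a chain as in (c) exists. Choose $m$ so that $y$ is within $\beta/2$ of $y^m+\ell\mathbb Z^q$. The function $h_c$ changes by at most $s$ in each step. Hence the chain has a consecutive portion inside $S_{c,m}$ whose endpoints are at distance at least $\ell-2s>\gamma s$. By (4) this portion avoids $U_1,\dots,U_q$, and by assumption it avoids $V$. It therefore lies in one $s$-component of $U_{q+1}$, a contradiction. ∎

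There may be many more than $\log n$ relevant scales. We will place the shells so that each point is affected at only $\log n$ of them. The telescoping of ball sizes used for this is a familiar device in metric embedding theory, see [11].

*Proof of Theorem 2.* Take

$$\gamma=\lceil\gamma_k(X)\rceil,\qquad M=\lceil12\log n\rceil,\qquad\Lambda=800k^3\gamma M,\qquad D=216\,\gamma\Lambda L^{q+1}.$$

Then $D$ obeys the stated bound. For $t\geqslant0$ let $\beta_t=\delta\Lambda^{-t}$, and let $s_t,H_t$ be the corresponding values of $s,H$.

**(1) Placing the shells.** Fix $t\geqslant1$ and write $H=H_t$. Cover $X$ by nonempty sets $W_1,\dots,W_k$ whose $10H$-components have diameter at most $10\gamma H$. For each such component $C$ consider the disjoint sets

$$I(C)=\{d(\cdot,C)<2H\},\qquad O(C)=\{2H<d(\cdot,C)<5H\}.$$

Put $p(C)=0$ if $\#I(C)\leqslant\#O(C)$, and $p(C)=3H$ otherwise. Let

$$h_c=\min_C\big(d(\cdot,C)-p(C)\big),$$

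where $C$ ranges over the components of $W_c$. Let $\Omega_t$ be the associated set in Lemma 2.

If $x\in\Omega_t$, then $p(C)<d(x,C)<p(C)+H$ for some $C$. So $B(x,H)$ lies in whichever of $I(C),O(C)$ was selected as the smaller. Both of these sets lie in $B(x,19\gamma H)\subset B(x,H_{t-1})$. Hence

$$\#B(x,H_t)\leqslant\tfrac12\,\#B(x,H_{t-1}).$$

It follows that each point belongs to $\Omega_t$ for at most $\log n$ values of $t$.

**(2) The iteration.** Let $F^0=g$. Obtain $F^t$ and $V_t$ by applying Lemma 2 to $F^{t-1}$, with $\beta=\beta_t$ and the functions $h_c$ just defined.

The difference $F^t(x)-F^t(x')$ changes only at steps for which $x$ or $x'$ lies in $\Omega_t$. There are at most $2\log n$ such steps. By (b) and induction, each $F^t$ has Lipschitz constant at most $\frac12+6(\log n)/M\leqslant1$, so the lemma remains applicable.

By (a), $\|F^t-F^{t-1}\|\leqslant\beta_{t-1}/8$. The maps therefore converge to a 1-Lipschitz map $F$, and $\|F-F^t\|\leqslant\beta_t/4$ for all $t\geqslant0$. The case $t=0$ gives the first assertion.

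**(3) The fibers.** Let $0<r\leqslant\delta/D$. Since $D\geqslant4\Lambda$, there is $t\geqslant1$ with $\beta_{t+1}/4<r\leqslant\beta_t/4$. The set $P=F^{-1}(B(y,r))$ lies in $\{\|F^t-y\|\leqslant\beta_t/2\}$. As $r\leqslant s_t$, the set $P\cap V_t$ is a union of $k-q-1$ sets whose $r$-components have diameter at most $\gamma s_t\leqslant\gamma H_t$.

Let $E$ be an $r$-component of $P\setminus V_t$. It meets a component $C$ of some $W_c$ from step $t$, and $h_c\leqslant0$ on $C$. By (c), $h_c<H_t$ on $E$, so $E$ lies within $4H_t$ of $W_c$. The $4H_t$-neighborhoods of different components of $W_c$ are at distance at least $2H_t>r$. Thus $E$ lies within $4H_t$ of $C$, and

$$\operatorname{diam}E\leqslant18\gamma H_t=54\gamma L^{q+1}\beta_t\leqslant Dr.$$

This concludes the proof. ∎

*Remark 3.* Lemma 2 does not use finiteness, once the maximum defining $\psi$ is read as a supremum. Let $Z$ have diameter at most 1 and Nagata dimension at most $q\geqslant1$, and put $k=q+1$. Run the iteration from $g=0$ and $\beta_0=1$, with

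$$M_t=6(t+1)^2,\qquad \beta_t=\frac{\beta_{t-1}}{800k^3\gamma M_t},\qquad h_c=d(\cdot,W_c).$$

The Lipschitz bound now follows from $\sum_t3/M_t<1$. In step (3) one has $t=O(\log(2/r))$. We obtain a 1-Lipschitz $F:Z\to\mathbb R^q$ for which the $r$-components of preimages of $r$-balls have diameter $O_Z\big(r\log^{4q+6}(2/r)\big)$, for all $r\leqslant1$.

## 5 Sharpness of the Characterization

**Theorem 3.** *Fix $k\geqslant2$.*

1. *There are arbitrarily large weighted planar graphs of treewidth at most 3 with*
$$\mathrm{ch}_k\geqslant c_k\sqrt{\log n/\log\log n}.$$
2. *For every integer $b\geqslant512$ there is a finite $X\subset\mathbb R^k$ with*
$$\gamma_k(X)\leqslant2kb,\qquad\log n\leqslant C_k\log^2b,\qquad\mathrm{ch}_k(X)\geqslant c_kb^k.$$

The graphs in part 1 have bounded $\gamma_k$, so the logarithm in Theorem 1 cannot be removed. Part 2 rules out any bound of the form $C_k\gamma_k^{\alpha}(\log n)^{C_k}$ with $\alpha<k$.

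*Proof of 1.* We adapt the convexity argument for diamond graphs [12, 16]. Let $m\geqslant2$, and start with one *active* edge of length 1. In each of $km^2$ stages, replace every active edge $vv'$, of length $\lambda$ say, by:

- new vertices $a_1,\dots,a_m$;
- active edges $va_i$ and $a_iv'$ of length $\lambda/2$;
- inactive edges $a_ia_{i+1}$ of length $\lambda/m$.

Distances between existing vertices are preserved, and $d(a_1,a_m)=(m-1)\lambda/m$. The graph is planar, and the bags $\{v,v',a_i,a_{i+1}\}$ form a tree decomposition. Its size satisfies $2^{km^2}\leqslant n\leqslant2(2m)^{km^2}$.

Let $f$ be a 1-Lipschitz map to $\mathbb R^k$. For an edge $vv'$ of length $\lambda$ that is active at some stage, put $e(vv')=\|f(v)-f(v')\|_2^2/\lambda^2\leqslant k$. With $z=(f(v)+f(v'))/2$, the parallelogram law gives

$$\tfrac12\big(e(va_i)+e(a_iv')\big)=e(vv')+4\|f(a_i)-z\|_2^2/\lambda^2.$$

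Suppose every replacement had an $i$ with $\|f(a_i)-z\|_2>\lambda/(2m)$. Then the largest value of $e$ would grow by more than $1/m^2$ at each stage, and would end above $k$. So in some replacement all the $f(a_i)$ are within $r=\lambda/m$ of each other. There $a_m\in[a_1]_r$, and the chaining ratio is at least $m-1$. The bounds on $n$ give the claim. ∎

*Proof of 2.* The space is a cube with small holes. The fibers of a light map can only be interrupted at the holes, and we show that the holes are too small to interrupt enough of them. Put

$$q=k-1,\quad D=\frac{(b/64)^k}{20}\geqslant1,\quad\tau=\frac1{17kD},\quad J=\lceil q\log(8/\tau)\rceil+1,\quad\eta=\tau(34D)^{-J}.$$

A *hole* is an open ball with radius $\rho=2^{-j}/b$, for an integer $j\geqslant0$, and center in $b\rho\,\mathbb Z^k$. Let $Y$ be $[-1,2]^k$ with all holes removed, and let $X$ be a maximal $\eta$-separated subset of $Y$. Then $\log n\leqslant C_k\log^2b$.

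**(1) The covers.** If $s>1/b$, then $\operatorname{diam}X\leqslant2kbs$. Otherwise choose a hole radius $\rho\in[s,2s)$. For $c=1,\dots,k$, let $U_c$ consist of the points all of whose coordinates are at distance at least $\rho$ from $b\rho(c+k\mathbb Z)$. Each coordinate excludes at most one $c$. So a point in no $U_c$ has every coordinate at distance less than $\rho$ from $b\rho\mathbb Z$, and lies in a hole. The $s$-components of $U_c$ have diameter at most $kb\rho$. Hence $\gamma_k(X)\leqslant2kb$.

By Lemma 1, it remains to show that $X$ has no $D$-light map $F$ to $\mathbb R^q$. Suppose it has one, and extend it coordinatewise to a 1-Lipschitz map on $\mathbb R^k$.

**(2) Long fibers come near large holes.** Say that a hole of radius $\rho$ is *near* a set $K$ if its center is at distance less than $4\rho$ from $K$. Let $\rho(K)$ be the largest radius of a hole near $K$, or 0 if there is none. We claim that for connected $K\subset[0,1]^k$,

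$$t>\rho(K),\quad t\geqslant\eta,\quad F(K)\subset B(y,t)\quad\Longrightarrow\quad\operatorname{diam}K\leqslant17Dt.\tag{5}$$

We may assume $t\leqslant1/17$. Choose an integer $m$ with $3t\leqslant2^{-m}<6t$. Given $z\in K$, move its last coordinate by less than $3t$ into $2^{-m}(\mathbb Z+\frac13)$.

The new point is in no hole of radius at least $t$, because such holes are not near $K$. Its last coordinate is at distance at least $\min(2^{-m},2^{-j})/3$ from $2^{-j}\mathbb Z$, so it is in no hole of radius less than $t$ either. It therefore lies in $Y$, and $z$ is within $4t$ of $X$.

Any two points of $K$ are joined by a $t$-chain in $K$. Moving its points to $X$ gives a $9t$-chain in $F^{-1}(B(y,5t))$. Hence $\operatorname{diam}K\leqslant9Dt+8t$, which proves (5).

**(3) Few values have long fibers.** For a ball $B$ of radius $R$, let $E(B)$ be the set of $y$ for which $F^{-1}(y)$ contains a compact connected set $K\subset B\cap[0,1]^k$ with

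$$\operatorname{diam}K\geqslant R/2\qquad\text{and}\qquad\rho(K)\leqslant R/128.$$

Let $\nu(B)$ be the outer Lebesgue measure of $E(B)$ divided by $R^q$. Since $F$ is 1-Lipschitz, $\nu(B)\leqslant2^q$.

Suppose $R>34D\eta$, and take such $y$ and $K$. By (5), $\rho=\rho(K)\geqslant R/(34D)$. Let $p$ be the center of a hole of radius $\rho$ near $K$. Since $\operatorname{diam}K\geqslant64\rho$, there is a compact connected $K'\subset K$ inside $\{4\rho\leqslant\|z-p\|\leqslant8\rho\}$ that meets both boundary components of this region.

Consider a hole near $K'$, with center $p'$ and radius $\rho'$. Then $\rho'\leqslant\rho$ and $p'\neq p$. Both centers belong to $b\rho'\mathbb Z^k$, so $b\rho'\leqslant\|p-p'\|\leqslant12\rho$. Thus $\rho(K')\leqslant8\rho/128$, and $y\in E(B(p,8\rho))$.

For each $\rho$, the number of possible centers $p$ is at most $(4R/(b\rho)+1)^k\leqslant2^q\big((4R/(b\rho))^k+1\big)$. Summing over the hole radii in $[R/(34D),R/128]$,

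$$\sum_\rho2^q\Big(\Big(\frac{4R}{b\rho}\Big)^k+1\Big)\Big(\frac{8\rho}{R}\Big)^q\leqslant\frac{16^q4^k}{b^k}\,68D+\frac2{8^q}\leqslant\frac12.$$

So $\nu(B)\leqslant\frac12\nu(B')$ for some ball $B'$ of radius at least $R/(5D)$. Starting from radius $2\tau$, the choice of $\eta$ allows $J$ repetitions. Hence

$$\nu(B)\leqslant2^{q-J}\quad\text{for every ball }B\text{ of radius }2\tau.\tag{6}$$

**(4) The contradiction.** Let $\Sigma=[0,1]^q\times[\frac13,\frac13+\tau]$. A hole of radius $\rho$ near $\Sigma$ satisfies $b\rho/3\leqslant\tau+4\rho$, so $\rho(\Sigma)\leqslant\tau/64$.

Call $y$ *bad* if a connected component of $F^{-1}(y)\cap\Sigma$ joins the bottom of $\Sigma$ to its top. Such a component contains a compact connected set of diameter at least $\tau$ inside a ball of radius $\tau$ centered on the bottom. So $y\in E(B)$ for one of at most $(2/\tau)^q$ fixed balls of radius $2\tau$, centered on a $\tau$-grid in the bottom.

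By (6), the bad values have outer measure at most $8^q2^{-J}<\tau^q$. Some translate of $\tau\mathbb Z^q$ therefore contains no bad value. After adding a constant to $F$, we may assume that this translate is $\tau\mathbb Z^q$.

No component of the compact set $\Sigma\cap F^{-1}(\tau\mathbb Z^q)$ joins bottom to top. This set thus splits into two disjoint compact sets, one missing the top and the other missing the bottom. Hence it has a relatively open neighborhood $A_k$ containing no path from bottom to top.

For $c=1,\dots,q$, let $A_c\subset\Sigma$ be the relatively open set where no coordinate of $F$ lies in $\tau(c+q\mathbb Z)$. Outside $A_1\cup\dots\cup A_q$ all coordinates of $F$ lie in $\tau\mathbb Z$, so $A_1,\dots,A_k$ cover $\Sigma$. A path in $A_c$, for $c\leqslant q$, is mapped into a cube of side $q\tau$. By (5) its diameter is at most $17Dq\tau<1$. This contradicts the Hex theorem. ∎

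## 6 A Converse to Metric Stability

As in [3], persistent structures are compared by

$$d_{\mathcal Q}(X,Y)=\min_R\;\max_{(x,y),(x',y')\in R}d_{\mathcal H}\big(Q_X(x,x'),Q_Y(y,y')\big).$$

Here $R$ ranges over correspondences between $X$ and $Y$, and $d_{\mathcal H}$ is the Hausdorff distance in $\mathbb R^{k+1}$. The stability theorem of [3] says that close filtered spaces have close persistent structures. A bound on the chaining ratio gives an implication in the other direction.

**Proposition 1.** *Let $f_X:X\to\mathbb R^k$ and $f_Y:Y\to\mathbb R^k$ be 1-Lipschitz with chaining ratio at most $D$, and let $\delta=d_{\mathcal Q}(X,Y)$. There is a correspondence $R$ such that, for all $(x,y),(x',y')\in R$,*

$$d_X(x,x')\leqslant D\big(d_Y(y,y')+2\delta\big),\qquad d_Y(y,y')\leqslant D\big(d_X(x,x')+2\delta\big),$$

*and $\|f_X(x)-f_Y(y)\|\leqslant\delta$.*

*Proof.* The set $Q_X(x,x)$ is the orthant with corner $(0,f_X(x))$, and $Q_X(x,x')$ is a closed, upward closed subset of it. Hence

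$$\omega_X(x,x'):=d_{\mathcal H}\big(Q_X(x,x),Q_X(x,x')\big)=\min\{r\geqslant0\mid x'\in[x]_r\}.$$

It follows that $\omega_X\leqslant d_X\leqslant D\,\omega_X$, and likewise for $Y$. For an optimal correspondence, the triangle inequality gives $|\omega_X(x,x')-\omega_Y(y,y')|\leqslant2\delta$. This proves the first two inequalities. The last holds because the Hausdorff distance between two orthants is the distance between their corners. ∎

The function $\omega_X$ is computed from the persistent structure alone. Thus, for data drawn from a space of Nagata dimension $q$, clustering with $q+1$ suitable filters recovers every pairwise distance up to a factor $O(\log^{2q+3}n)$.
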